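\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Set}{\mathcal}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\radem}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LS}{L_{\Set{S}}}
\newcommand{\LD}{L_{\Set{D}}}
\DeclareMathOperator{\clip}{clip}

\title{The Generalization Benefit of Sparsity in Mixture-of-Experts:\\ A Sharp Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sparse Mixture-of-Experts (SMoE) scores $T$ experts on each input and averages the best $k$ with softmax weights. Several generalization bounds for this model grow with $k$, which has been read as evidence that sparser routing generalizes better. Comparing upper bounds, however, does not show how large the benefit is, or that there is one. In this paper, we determine the largest possible benefit of top-1 over top-$k$ routing, up to absolute constants. We allow any router with trainable output biases and any class of experts that take values in $[-1,1]$ and include the constants $\pm1$. If the top-1 model has Rademacher complexity $\rho$, then the top-$k$ model on the same data has complexity $O(\rho+\min\{k\rho,\sqrt{\rho},1-k/T\})$. For every $\rho$, $k$ and $T$, we construct an example that attains this order. Hence the largest gain is a factor $\Theta(k)$ for every $k<T$, although there is never any gain over the dense model $k=T$. The examples use linear routers. In one of them, every learner needs $\Omega(k^2)$ times more samples to compete with the top-$k$ class than suffice for the top-1 class or the dense class.
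\end{abstract}

\section{Introduction}

Sparse Mixture-of-Experts (SMoE) models \citep{shazeer2017} hold $T$ \textit{experts} and use a \textit{router} to choose the $k$ that process each input. A small $k$ saves computation, and one may ask whether it also saves data. \citet{zhao2024a} stated a model-agnostic generalization bound in which sparsity enters through the factor $\sqrt{k(1+\log(T/k))}$, and concluded that selecting fewer experts helps generalization. Taken at face value, this factor predicts that passing from top-$k$ to top-1 routing reduces the error by about $\sqrt k$, and that the gain is largest when one starts from the dense model $k=T$.

To find out how far such a conclusion can be pushed, we compare the complexities of the models themselves. We fix the router class, the expert class and the data distribution, and change only $k$. Our results are informally as follows:

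\begin{itemize}
\item We construct \textbf{examples in which sparsity gains a factor of order $k$}, the square of the predicted gain. They exist for every $k<T$, including $k=T-1$, and can be built by fine-tuning any full-rank linear router of sufficiently large input dimension.

\item We prove that \textbf{no example can do better}, provided the router has trainable output biases and the expert class is bounded by, and contains, the constants $\pm1$. If the top-1 model has Rademacher complexity at most $\rho$, the largest possible complexity of the top-$k$ model is of order
\begin{align}\label{eqn:psi}
\Psi_{T,k}(\rho)=\rho+\min\left\{k\rho,\ \sqrt{\rho},\ 1-\frac{k}{T}\right\}.
\end{align}
The upper and lower bounds match for all $\rho$, $k$ and $T$, with no logarithmic factors.

\item We show that \textbf{a large gain requires a sharp cutoff at rank $k$}. The dense model is never more complex than the top-1 model. A gate with $k$ active experts that fades out over its last $s\le\lceil k/2\rceil$ ranks is at most $O(k/s)$ times more complex, and this factor is attained whenever $s\le T-k$.
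\end{itemize}

\subsection{Related Work}

\textbf{Generalization of MoEs:} Mixtures of experts go back to \citet{jacobs1991}. Rademacher bounds for them were given by \citet{azran2004} and, for gates that depend weakly on the input, by \citet{akretche2024}. \citet{zhao2024a} treated sparse gates by counting routing patterns through the Natarajan dimension. Pattern counting is also used by \citet{zhao2024b} for compositional tasks and by \citet{mayaki2026} for transformers. \citet{he2026} give oracle risk bounds for dense and sparse gates. \citet{nguyen2026} show that sparsity improves upper bounds for a different target, the recovery of individual experts.

The closest work is that of \citet{ghosh2026}. For Lipschitz-parametrized models, they obtain the same rate for dense and sparse routing up to a routing term, with a matching minimax lower bound for linear experts. They conclude that sparsity does not reduce \textit{worst-case} sample complexity. They also give a gate for which top-1 routing is unlearnable while dense routing is learnable. These results leave open how much sparsity can help for a given class on a given distribution, which is the question answered here. Our upper bound involves no parameter count or combinatorial dimension. To our knowledge, neither such a comparison nor an example in which an intermediate $k$ is polynomially worse than both endpoints was known.

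\medskip
\noindent\textbf{Randomized Maxima:} Our proof borrows two classical ideas. The Gumbel-max identity writes softmax weights as the law of the winner of a race between exponential clocks \citep{yellott1977,maddison2014}; the dense case of our upper bound follows directly from it. The technique of \citet{clarkson1989} studies the best $k$ of a family of functions through the best member of a random subfamily of density about $1/k$. We combine a race of delayed clocks with such a subfamily to express the top-$k$ softmax gate exactly in terms of top-1 models.

\section{Preliminaries}

\textbf{Setup:} We work in the binary classification setting of \citet{zhao2024a}. The sample $\Set S=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d.\ from a distribution $\Set D$ on $\real^d\times\{\pm1\}$. For a loss $\ell:\real\times\{\pm1\}\to[0,1]$, let
\[
\LS(f)=\frac1m\sum_{i=1}^m\ell(f(x_i),y_i),\qquad \LD(f)=\mean_{(x,y)\sim\Set D}\,\ell(f(x),y).
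\]
The generalization error of a class $\F$ is $\epsilon(\F,\Set S)=\sup_{f\in\F}|\LS(f)-\LD(f)|$. Functions and suprema are assumed measurable. Logarithms are natural, $u_+=\max\{u,0\}$, and $\clip_a(u)$ is the point of $[-a,a]$ nearest to $u$.

\subsection{Notations for Sparse Mixture-of-Experts}

Let $\Set G$ be a nonempty class of score functions $g:\real^d\to\real^T$, and let $\Set H$ be a class of experts $h:\real^d\to\real$. At an input $x$, order the experts by decreasing score, with ties going to the smaller index. Let $r_j(x)\in[T]$ be the rank of expert $j$.

\begin{definition}[Top-$k$ and tapered models]
For integers $1\le s\le k\le T$, put $\chi(r)=\min\{1,(k+1-r)_+/s\}$ and
\begin{align}\label{eqn:model}
\F_s(T,k)=\left\{x\mapsto\frac{\sum_{j=1}^T\chi(r_j(x))\,e^{g_j(x)}h_j(x)}{\sum_{j=1}^T\chi(r_j(x))\,e^{g_j(x)}}\ :\ g\in\Set G,\ h_1,\dots,h_T\in\Set H\right\}.
\end{align}
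We write $\F(T,k)=\F_1(T,k)$.
\end{definition}

The class $\F(T,k)$ is the usual SMoE, which applies softmax to the $k$ largest scores. In particular, $\F(T,1)$ outputs the value of the best expert, and $\F(T,T)$ is the dense model. A gate with $s>1$ also activates exactly $k$ experts, but lowers their weights gradually near the cutoff.

\begin{definition}[Admissible pair]
The pair $(\Set G,\Set H)$ is admissible if
\begin{enumerate}
\item[(i)] $g+b\in\Set G$ for every $g\in\Set G$ and every constant vector $b\in\real^T$;
\item[(ii)] all experts take values in $[-1,1]$, and $\Set H$ contains the constants $+1$ and $-1$.
\end{enumerate}
\end{definition}

Condition (i) says that the router has an unconstrained output bias. Its architecture and the constraints on its other weights are arbitrary.

\subsection{Complexity Metrics and Main Proof Tools}

\begin{definition}[Rademacher complexity]
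For a bounded set $\Set V\subset\real^m$, let $\radem(\Set V)=\mean\sup_{v\in\Set V}\frac1m\sum_i\sigma_iv_i$, where the $\sigma_i$ are independent uniform signs. For a function class $\F$, let $\radem_m(\F,\Set S)=\radem(\{(f(x_i))_{i\le m}:f\in\F\})$ and $\radem_m(\F)=\mean_{\Set S}\radem_m(\F,\Set S)$.
\end{definition}

The functional $\radem$ is additive over Minkowski sums and is unchanged by taking closed convex hulls. If every point of $\Set V$ is within sup-distance $\theta$ of $\Set V'$, then $\radem(\Set V)\le\radem(\Set V')+\theta$. We also use the vector contraction inequality in the following form.

\begin{lemma}[\citealp{maurer2016}]\label{lem:contract}
Let $\Omega\subset\real^q$, and let $\Phi:\Omega\to\real$ be $\Lambda$-Lipschitz for the Euclidean norm. Let $\Phi(\Set V)$ consist of the vectors $(\Phi(v^1_i,\dots,v^q_i))_{i\le m}$ with $v^1,\dots,v^q\in\Set V$ and all arguments in $\Omega$. Then $\radem(\Phi(\Set V))\le\sqrt2\,q\Lambda\,\radem(\Set V)$.
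\end{lemma}

Suppose that $\ell$ is $C$-Lipschitz in the prediction. The standard Rademacher bounds \citep{mohri2018} give $\mean\sup_{f\in\F}(\LD(f)-\LS(f))\le2C\radem_m(\F)$ and, with probability at least $1-\delta$,
\begin{align}\label{eqn:standard}
\epsilon(\F,\Set S)\le2C\radem_m(\F)+\sqrt{\frac{\log(2/\delta)}{2m}}.
\end{align}
Conversely, take uniformly random labels and $\ell(u,y)=(1-y\clip_1(u))/2$. For any class (\ref{eqn:model}) built from an admissible pair, the suprema of $\LD-\LS$ and of $\LS-\LD$ are nonnegative, and each has mean $\radem_m(\F)/2$. Hence
\begin{align}\label{eqn:converse}
\tfrac12\radem_m(\F)\le\mean\,\epsilon(\F,\Set S)\le\radem_m(\F).
\end{align}

\section{Main Results}

Throughout, $c_1,c_2>0$ are absolute constants, and $\Psi_{T,k}$ is defined in Eq.~\ref{eqn:psi}. We first state the limit on what sparsity can gain.

\begin{theorem}\label{thm:upper}
Let $(\Set G,\Set H)$ be admissible, let $\Set S$ be any sample, and put $\rho=\radem_m(\F(T,1),\Set S)$. For all $1\le k\le T$ and $1\le s\le\lceil k/2\rceil$,
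\begin{align}
\radem_m(\F(T,T),\Set S)&\le\rho,\label{eqn:dense}\\
\radem_m(\F_s(T,k),\Set S)&\le c_1\frac ks\,\rho,\label{eqn:taper}\\
\radem_m(\F(T,k),\Set S)&\le c_1\Psi_{T,k}(\rho).\label{eqn:topk}
\end{align}
\end{theorem}

Since $\Psi_{T,k}$ is concave, the same inequalities hold for the expected complexities. Eq.~\ref{eqn:standard} then turns any complexity bound for the top-1 model into a generalization bound for every $k$. The next theorem shows that Eq.~\ref{eqn:topk} cannot be improved in any regime.

\begin{theorem}\label{thm:lower}
For all $1\le k\le T$ and $0<\rho\le1$, there are an input dimension, an admissible pair, a distribution $\Set D$ and a sample size $m$ such that
\[
\radem_m(\F(T,1))\le\rho\qquad\text{and}\qquad\radem_m(\F(T,k))\ge c_2\Psi_{T,k}(\rho).
\]
\end{theorem}

By Eq.~\ref{eqn:converse}, this is also a separation between expected generalization errors. Taking $\rho$ small in Theorem~\ref{thm:lower} when $k<T$, and constant scores and experts when $k=T$, we obtain
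\begin{align}\label{eqn:ratio}
\sup_{\substack{(\Set G,\Set H)\text{ admissible}\\ \Set D,\ m}}\ \frac{\radem_m(\F(T,k))}{\radem_m(\F(T,1))}=
\begin{cases}\Theta(k)&\text{if }k<T,\\ 1&\text{if }k=T.\end{cases}
\end{align}
All proofs are in Appendix~\ref{sec:proof}. We now turn to concrete routers.

\subsection{Application to Neural Networks}

If the last layer of the router is an unconstrained affine map, then $\Set G$ is also closed under positive scaling. In that case the two extreme sparsity levels have exactly the same complexity.

\begin{corollary}\label{cor:free}
In the setting of Theorem~\ref{thm:upper}, suppose that $\Set G$ is closed under multiplication by positive scalars. Then for every $k$,
\[
\radem_m(\F(T,T),\Set S)=\rho\le\radem_m(\F(T,k),\Set S),\qquad
\rho\le\radem_m(\F_{\lceil k/2\rceil}(T,k),\Set S)\le2c_1\rho.
\]
\end{corollary}

The extremal examples arise when the router stays near a reference matrix, as in fine-tuning or in the network classes of \citet{bartlett2017}. The reference matrix can be any matrix of full rank.

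\begin{theorem}\label{thm:example}
Let $1\le s\le\min\{k,T-k\}$, and let $n\ge3$ satisfy $n\ge k^4T\log n$. Let $W_0\in\real^{T\times(n+T)}$ have rank $T$ and smallest nonzero singular value $\nu$. For $0<R\le\nu T^{-6}$, put
\[
\Set G=\{x\mapsto Wx+b:\ \|W-W_0\|_{op}\le R,\ b\in\real^T\}.
\]
There are a class $\Set H$, consisting of $\pm1$ and $T$ clipped linear functions, and an input distribution, uniform on $n$ points, such that for every $m\ge n$,
\begin{align}
\radem_m(\F(T,T))\le\radem_m(\F(T,1))&\le\frac{17s^2}{k^2}\sqrt{\frac nm},\label{eqn:ex_upper}\\
\min\{\radem_m(\F(T,k)),\ \radem_m(\F_s(T,k))\}&\ge\frac{s}{12k}\sqrt{\frac nm}.\label{eqn:ex_lower}
\end{align}
\end{theorem}

In particular, the factor $k/s$ in Eq.~\ref{eqn:taper} is optimal when $s\le T-k$. The separation also holds for every learning algorithm. For a fixed input distribution and loss, define the minimax excess risk
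\[
\Set E_m(\F)=\inf_{\hat f}\ \sup_{\Prob(y\mid x)}\Big(\mean\,\LD(\hat f)-\inf_{f\in\F}\LD(f)\Big),
\]
where the learner $\hat f$ sees $m$ examples and may output any function.

\begin{corollary}\label{cor:minimax}
In the example of Theorem~\ref{thm:example} with $s=1$, there is a $1$-Lipschitz loss such that for every $m\ge n$,
\[
\Set E_m(\F(T,k))\ge\frac1{48k}\sqrt{\frac nm},\qquad
\max\{\Set E_m(\F(T,1)),\ \Set E_m(\F(T,T))\}\le\frac{34}{k^2}\sqrt{\frac nm}.
\]
\end{corollary}

Reaching a given small excess risk therefore takes $\Omega(k^2)$ times more samples for the top-$k$ class than for either endpoint.

\paragraph{Remark on the Source of the Gain:}
Suppose the experts ranked $k$ and $k+1$ are tied at each input, and the rankings are shuffled from one input to the next. Breaking the tie moves the top-$k$ output by about $1/k$ everywhere. The top-1 model sees the tie only if the bias lifts both experts above the $k-1$ better ones, and one bias vector does this on only $O(1/k^2)$ of the inputs. The ratio of these two effects is $k$. With $2s$ tied experts the effects are $s/k$ and $s^2/k^2$, which explains the square root in $\Psi_{T,k}$. The constraint $s\le T-k$ explains the last term.

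\paragraph{Remark on the Role of Biases:}
Without condition (i), no nontrivial comparison holds. Let $k\ge2$ and $\Set H=\{\pm1\}$. Let $\Set G$ consist of all $g=(0,-u,\dots,-u)$, where the function $u$ takes values in $\{\log(k-1),\log(3k-3)\}$. The ranking never changes, so $\F(T,1)=\{\pm1\}$. Taking $h_1=1$ and all other experts $-1$ shows that $\F(T,k)$ contains every $\{0,\frac12\}$-valued function. Hence $\radem_m(\F(T,k))\ge\frac14$ for atomless inputs and all $m$. The selection pattern here has Natarajan dimension zero, so Theorem~1 of \citet{zhao2024a} needs an additional hypothesis: one step of its proof replaces input-dependent gate weights by constant ones. We do not use that theorem.

\section{Conclusion}

We determined how much top-1 routing can improve on the Rademacher complexity of top-$k$ routing for admissible models. The gain can reach a factor of order $k$ and cannot exceed it. It is at most a constant against a gate tapered over half its ranks, and there is none against the dense gate. These results concern estimation error only, and the extremal examples use specially chosen input distributions. We have not optimized the constants, so the results describe growth in $k$ rather than any particular small $k$. We leave open the sharp comparison of top-$k$ with top-$k'$ for $1<k'<k$, and whether the two constant experts are needed.

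\begin{thebibliography}{99}

\bibitem[Akretche et~al.(2024)]{akretche2024}
W.~Akretche, F.~LeBlanc, and M.~Marchand. Tighter risk bounds for mixtures of experts. arXiv:2410.10397, 2024.

\bibitem[Azran and Meir(2004)]{azran2004}
A.~Azran and R.~Meir. Data dependent risk bounds for hierarchical mixture of experts classifiers. In \emph{COLT}, 2004.

\bibitem[Bartlett et~al.(2017)]{bartlett2017}
P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. In \emph{NeurIPS}, 2017.

\bibitem[Clarkson and Shor(1989)]{clarkson1989}
K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 4:387--421, 1989.

\bibitem[Ghosh et~al.(2026)]{ghosh2026}
S.~Ghosh, H.~Nguyen, and A.~Rinaldo. Sparsity saves compute, not samples: Oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.

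\bibitem[He et~al.(2026)]{he2026}
S.~He, B.~Yang, J.~Hu, Z.~Gao, and Y.~Yang. Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501, 2026.

\bibitem[Jacobs et~al.(1991)]{jacobs1991}
R.~A. Jacobs, M.~I. Jordan, S.~J. Nowlan, and G.~E. Hinton. Adaptive mixtures of local experts. \emph{Neural Computation}, 3(1):79--87, 1991.

\bibitem[Maddison et~al.(2014)]{maddison2014}
C.~J. Maddison, D.~Tarlow, and T.~Minka. A* sampling. In \emph{NeurIPS}, 2014.

\bibitem[Maurer(2016)]{maurer2016}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016.

\bibitem[Mayaki(2026)]{mayaki2026}
M.~Zoubeirou a Mayaki. Generalization and scaling laws for mixture-of-experts transformers. arXiv:2604.09175, 2026.

\bibitem[Mohri et~al.(2018)]{mohri2018}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

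\bibitem[Nguyen et~al.(2026)]{nguyen2026}
H.~Nguyen, D.~Le, A.~Rinaldo, and N.~Ho. When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602, 2026.

\bibitem[Shazeer et~al.(2017)]{shazeer2017}
N.~Shazeer, A.~Mirhoseini, K.~Maziarz, A.~Davis, Q.~Le, G.~Hinton, and J.~Dean. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. In \emph{ICLR}, 2017.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Yellott(1977)]{yellott1977}
J.~I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{Journal of Mathematical Psychology}, 15(2):109--144, 1977.

\bibitem[Zhao et~al.(2024a)]{zhao2024a}
J.~Zhao, P.~Wang, and Z.~Wang. Generalization error analysis for sparse mixture-of-experts: A preliminary study. arXiv:2403.17404, 2024.

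\bibitem[Zhao et~al.(2024b)]{zhao2024b}
J.~Zhao, P.~Wang, J.~Yang, R.~Cai, G.~Liu, J.~Srinivasa, R.~R. Kompella, Y.~Liang, and Z.~Wang. Sparse mixture-of-experts for compositional generalization: Empirical evidence and theoretical foundations of optimal sparsity. arXiv:2410.13964, 2024.

\end{thebibliography}

\appendix
\section{Appendix}\label{sec:proof}

All constants hidden in $O(\cdot)$ are absolute.

\subsection{Proof of Theorem~\ref{thm:upper}}

We identify each function with its vector of values on $\Set S$. Let $\Set K\subset[-1,1]^m$ be the closed convex hull of $\F(T,1)$. Then $\radem(\Set K)=\rho$, and $\Set K$ contains the mean of any $\Set K$-valued random vector. It also contains the constants $\pm1$, so $\rho>0$.

Fix $g\in\Set G$ and $h_1,\dots,h_T\in\Set H$. For $b\in[-\infty,\infty)^T$, let
\[
M_b(x)=\max_j\,(g_j(x)+b_j).
\]
Call $b$ \textit{proper} if it has a finite entry, and in that case let $J_b(x)$ be the smallest maximizing index. For nonempty $A\subset[T]$, let $J_A(x)$ be the best-ranked member of $A$. This equals $J_b(x)$ for the vector $b$ that is $0$ on $A$ and $-\infty$ elsewhere. Lemma~\ref{lem:probe} below shows that, for proper $b$ and arbitrary $b'$,
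\begin{align}\label{eqn:probe}
h_{J_b}\in\Set K\qquad\text{and}\qquad\one\{M_b>M_{b'}\}\in\Set K,
\end{align}
where $h_{J_b}$ denotes $x\mapsto h_{J_b(x)}(x)$.

Put $\lambda_j=e^{g_j(x)}$; from now on we usually omit the argument $x$. We use three independent sources of randomness, whose laws do not depend on $x$ or $g$:
\begin{itemize}
\item independent standard exponential variables $E_1,\dots,E_T$;
\item a set $A\subset[T]$ that contains each index independently with probability $p=1-e^{-1/k}\ge\frac1{2k}$;
\item a variable $U$ uniform on $(0,1)$.
\end{itemize}

\paragraph{Proof of Eq.~\ref{eqn:dense}.}
The index minimizing $E_j/\lambda_j$ equals $j$ with probability $\lambda_j/\sum_i\lambda_i$. This index is $J_b$ for $b_j=-\log E_j$. The dense model is therefore $\mean\,h_{J_b}$, which lies in $\Set K$.

\paragraph{Proof of Eq.~\ref{eqn:taper}.}
Since $s\le\lceil k/2\rceil$, we have $\chi(r)=1$ for all $r\le\lceil k/2\rceil$.

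\medskip\noindent\textit{Step 1: a race of delayed clocks.}
Clock $j$ starts at time $\tau_j=1/(k\lambda_j)$ and rings at time $\tau_j+E_j/\lambda_j$. Let $t^*$ be the first ringing time, and let $J$ be the clock that rings then. For $t>0$, define
\begin{align}
V(t)&=\Prob(t^*>t)=\exp\Big(-\sum_j(\lambda_jt-1/k)_+\Big),\label{eqn:V}\\
Q(t)&=\Prob\Big(\min_{j\in A}\tau_j>t\Big)=\exp\Big(-\frac{\#\{j:\tau_j\le t\}}{k}\Big),\label{eqn:Q}
\end{align}
where an empty minimum is $+\infty$. Put
\[
\gamma(q)=(3q-2)_+,\qquad\omega(t)=\gamma(Q(t))V(t),\qquad\kappa=\int_0^\infty\omega(t)\,dt<\infty.
\]
The pair $(J,t^*)$ has density $\lambda_j\one\{t>\tau_j\}V(t)$ at $(j,t)$. Splitting the integral for $\kappa$ at $\tau_j$, and using $\lambda_j\tau_j=1/k$, gives
\begin{align}\label{eqn:split}
\kappa\lambda_j=\mean\big[\gamma(Q(t^*))\one\{J=j\}\big]+\frac1k\,\mean\,\omega(U\tau_j).
\end{align}
If $r_j>k/2$ and $t\ge\tau_j$, then $Q(t)\le e^{-r_j/k}<e^{-1/2}<2/3$, so $\gamma(Q(t))=0$. Thus the first term on the right of Eq.~\ref{eqn:split} vanishes whenever $\chi(r_j)\ne1$. Multiplying it by $\chi(r_j)$ leaves it unchanged.

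\medskip\noindent\textit{Step 2: inserting the cutoff.}
Put $q_j=e^{-(r_j-1)/k}$, so that $\Prob(A\ne\emptyset,\ J_A=j)=pq_j$. Define $\psi:[0,1]\to\real$ by $\psi(q)=0$ for $q\le1/e$ and
\[
\psi(q)=\frac{\min\{1,\frac ks(1+\log q)\}}{kpq}\qquad\text{for }q\ge1/e.
\]
Since $kp\ge\frac12$, we have $0\le\psi\le2e$, and $\psi$ is $(4e^2k/s)$-Lipschitz. Since $k(1+\log q_j)=k+1-r_j$, we also have $pq_j\psi(q_j)=\chi(r_j)/k$.

Let $N=\kappa\sum_j\chi(r_j)\lambda_jh_j$ be the rescaled numerator in Eq.~\ref{eqn:model}. Multiplying Eq.~\ref{eqn:split} by $\chi(r_j)h_j$ and summing over $j$, we get the exact identity
\begin{align}\label{eqn:identity}
N=\mean\big[h_J\,\gamma(Q(t^*))\big]
+\mean\big[h_{J_A}\,\psi(q_{J_A})\,\gamma(Q(U\tau_{J_A}))\,V(U\tau_{J_A})\big],
\end{align}
where the second integrand is $0$ when $A=\emptyset$.

\medskip\noindent\textit{Step 3: the complexity of the numerator.}
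We claim that for fixed $E$, $U$ and $A\neq\emptyset$, each of
\begin{align}\label{eqn:six}
h_J,\quad Q(t^*),\quad h_{J_A},\quad q_{J_A},\quad Q(U\tau_{J_A}),\quad V(U\tau_{J_A})
\end{align}
belongs to $\Set K$ as a function of $x$.

For $b_j=-\log(E_j+1/k)$, we have $J=J_b$ and $t^*=e^{-M_b}$. For $u>0$, we have $u\min_{j\in A}\tau_j=e^{-M_b}$ when $b$ equals $\log(k/u)$ on $A$ and $-\infty$ elsewhere. In particular, $h_J,h_{J_A}\in\Set K$ by Eq.~\ref{eqn:probe}, and both $t^*$ and $U\tau_{J_A}$ have the form $e^{-M_b}$ with $b$ proper.

The same observations, applied to independent copies of $E$ and $A$ in Eqs.~\ref{eqn:V} and \ref{eqn:Q}, show that each of $V(t)$ and $Q(t)$ equals $\Prob(e^{-M_{b'}}>t)$ for a random vector $b'$ whose law does not depend on $x$. At $t=e^{-M_b}$, this is $\mean_{b'}\one\{M_b>M_{b'}\}$, which lies in $\Set K$ by Eq.~\ref{eqn:probe}.

Finally, let $A'$ be an independent copy of $A$. We have $J_{A\cup A'}\in A$ exactly when $A'$ misses the $r_{J_A}-1$ experts ranked above $J_A$. Hence $q_{J_A}=\mean_{A'}\one\{J_{A\cup A'}\in A\}$, which lies in $\Set K$ by Lemma~\ref{lem:probe}. This proves the claim.

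Now consider
\[
\Phi_1(u_1,u_2)=u_1\gamma(u_2),\qquad\Phi_2(u_1,u_2,u_3,u_4)=u_1\psi(u_2)\gamma(u_3)u_4,
\]
with $u_1\in[-1,1]$ and the other arguments in $[0,1]$. Their Lipschitz constants are $O(1)$ and $O(k/s)$. By the claim, the integrands in Eq.~\ref{eqn:identity} lie in $\Phi_1(\Set K)$ and $\Phi_2(\Set K)$; note that $0\in\Phi_2(\Set K)$. Thus $N$ belongs to
\[
\Set N=\overline{\operatorname{conv}}\,\Phi_1(\Set K)+\overline{\operatorname{conv}}\,\Phi_2(\Set K).
\]
This set does not depend on $g$ or on the experts, and Lemma~\ref{lem:contract} gives $\radem(\Set N)=O(k\rho/s)$.

\medskip\noindent\textit{Step 4: normalization.}
The denominator $D=\kappa\sum_j\chi(r_j)\lambda_j$ is the numerator for the experts $h_j\equiv1$, so $D\in\Set N$ too. We show that $D\ge1/12$ at every input.

Let $Z=\sum_{j:r_j\le k}\lambda_j$. The best $\lceil k/2\rceil$ experts carry at least half of $Z$, so $D\ge\kappa Z/2$. Take $t=u/Z$ with $0<u<1$. Every $j$ with $\tau_j\le t$ satisfies $\lambda_j\ge Z/(ku)>Z/k$, and so has rank at most $k$. There are therefore at most $ku$ such indices, and $\sum_j(\lambda_jt-1/k)_+\le Zt=u$. It follows that $Q(t)\ge e^{-u}$ and $V(t)\ge e^{-u}$. As $\gamma$ is nondecreasing,
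\[
\kappa Z\ge\int_0^1\gamma(e^{-u})e^{-u}\,du=\int_{2/3}^1(3q-2)\,dq=\frac16.
\]

The model in Eq.~\ref{eqn:model} is $N/D$, and $|N|\le D$. The map $(a,a')\mapsto a/a'$ is $12\sqrt2$-Lipschitz on the convex set $\{|a|\le a',\ a'\ge1/12\}$. A second use of Lemma~\ref{lem:contract} gives $\radem_m(\F_s(T,k),\Set S)\le48\,\radem(\Set N)=O(k\rho/s)$.

\paragraph{Proof of Eq.~\ref{eqn:topk}.}
Write $\rho_k=\radem_m(\F(T,k),\Set S)$. We prove one bound for each term in the minimum. First, Eq.~\ref{eqn:taper} with $s=1$ gives $\rho_k=O(k\rho)$.

Second, the taper only lowers the $s-1$ smallest of the $k$ softmax weights, so it removes a mass $\theta\le(s-1)/k$. The top-$k$ output equals $1-\theta$ times the tapered output plus $\theta$ times a number in $[-1,1]$. The two outputs thus differ by at most $2(s-1)/k$, and
\[
\rho_k\le\frac{2(s-1)}k+O\Big(\frac{k\rho}s\Big).
\]
If $\rho\le\frac14$, we take $s=\lceil k\sqrt\rho\,\rceil\le\lceil k/2\rceil$ and get $\rho_k=O(\sqrt\rho)$. If $\rho>\frac14$, then $\rho_k\le1\le2\sqrt\rho$.

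Third, the $T-k$ smallest dense weights sum to at most $1-k/T$. The same argument and Eq.~\ref{eqn:dense} give $\rho_k\le\rho+2(1-k/T)$. The minimum of the three bounds is $O(\Psi_{T,k}(\rho))$. \qed

\begin{lemma}\label{lem:probe}
Let $b,b'\in[-\infty,\infty)^T$ with $b$ proper, and let $B\subset[T]$. Then $h_{J_b}$, $\one\{J_b\in B\}$ and $\one\{M_b>M_{b'}\}$ belong to $\Set K$.
\end{lemma}

\begin{proof}
The sample is finite, so replacing the infinite entries of $b$ by a sufficiently negative number does not change $J_b$ on it. Closure under biases then gives $h_{J_b}\in\Set K$. Using the experts $+1$ on $B$ and $-1$ elsewhere, and averaging with the constant $1$, gives $\one\{J_b\in B\}\in\Set K$.

For the last function, choose $\delta>0$ smaller than every positive value of $M_b-M_{b'}$ on the sample. Put $b''_j=\max\{b_j,b'_j+\delta\}$ and $B=\{j:b_j>b'_j+\delta\}$. Consider a sample point, and let $j=J_{b''}$. If $M_b>M_{b'}$, then $g_j+b''_j=M_b>g_j+b'_j+\delta$, so $j\in B$. Otherwise $g_j+b''_j=M_{b'}+\delta>g_j+b_j$, so $j\notin B$. Hence $\one\{M_b>M_{b'}\}=\one\{J_{b''}\in B\}$ on the sample.
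\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to attain each of the two summands of $\Psi_{T,k}(\rho)$ up to a constant, and then use the better example.

For the first summand, let $\Set G$ be the constant score vectors, $\Set H=\{\pm1\}$ and $m=\lceil\rho^{-2}\rceil$. Then $\F(T,1)=\{\pm1\}\subset\F(T,k)$. Lemma~\ref{lem:moment} below, with $n=1$, gives $\radem_m(\F(T,1))\le\rho$ and $\radem_m(\F(T,k))\ge1/(2\sqrt m)\ge\rho/3$.

The second summand is zero when $k=T$, so let $k<T$. Apply Theorem~\ref{thm:example}, which is proved independently below, with any permitted $n$, $W_0$ and $R$, and with
\[
s=\min\{\lceil k\sqrt\rho\,\rceil,\ T-k\},\qquad
m=\left\lceil n\max\Big\{1,\ \frac{17s^2}{k^2\rho}\Big\}^2\right\rceil.
\]
Eq.~\ref{eqn:ex_upper} gives $\radem_m(\F(T,1))\le\rho$, and Eq.~\ref{eqn:ex_lower} gives
\[
\radem_m(\F(T,k))\ge\frac1{12\sqrt2}\min\Big\{\frac sk,\ \frac{k\rho}{17s}\Big\}.
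\]
Now $s/k\ge\min\{\sqrt\rho,1-k/T\}$. Also $s\le2\max\{1,k\sqrt\rho\}$, so $k\rho/s\ge\frac12\min\{k\rho,\sqrt\rho\}$. \qed

\subsection{Proof of Theorem~\ref{thm:example}}

The hypotheses imply $n\ge T\ge2$ and $\sqrt{T\log n/n}\le1/k^2$. Put $\eta=T^{-5}$.

\paragraph{Construction.}
Call the positions $k-s+1,\dots,k+s$ the \textit{block}. Define levels $v_r=T-k$ for $r$ in the block, and $v_r=T-r$ for the other $r\in[T]$. The levels are nonincreasing, and two of them coincide only if both positions are in the block. For $\alpha\in(0,1]$ and a permutation $\pi$ that assigns position $\pi(j)$ to expert $j$, define the score vector
\begin{align}\label{eqn:z}
z=\frac\alpha T\,\big(v_{\pi(1)},\dots,v_{\pi(T)}\big)\in[0,1-1/T]^T.
\end{align}
Say that $z$ is \textit{unstable} for $b\in\real^T$ if the two largest coordinates of $z+b$ differ by at most $2\eta$. Lemma~\ref{lem:scores} below provides vectors $z_1,\dots,z_n$ of this form, with permutations $\pi_1,\dots,\pi_n$, of which at most $13s^2n/k^2$ are unstable for any one $b$.

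Let $u_1,\dots,u_n$ be an orthonormal basis of $\ker W_0$, and let $W_0^+$ be the pseudoinverse of $W_0$. The input distribution is uniform on the points
\[
\bar x_t=W_0^+z_t+\frac{\sqrt T}\nu\,u_t,\qquad t\in[n].
\]
These points are linearly independent, and they satisfy $W_0\bar x_t=z_t$ and $\|\bar x_t\|_2\le\sqrt{2T}/\nu\le T/\nu$. Every permitted $W$ therefore satisfies
\begin{align}\label{eqn:perturb}
\|W\bar x_t-z_t\|_\infty\le RT/\nu\le\eta.
\end{align}
By linear independence, there are linear functions $h_1^*,\dots,h_T^*$ with
\[
h_j^*(\bar x_t)=\begin{cases}+1&\text{if }k-s<\pi_t(j)\le k,\\-1&\text{if }k<\pi_t(j)\le k+s,\\0&\text{otherwise.}\end{cases}
\]
Clip them to $[-1,1]$, and let $\Set H=\{\pm1,h_1^*,\dots,h_T^*\}$. The pair $(\Set G,\Set H)$ is admissible. Given a sample and Rademacher signs, put $Z_t=\sum_{i:x_i=\bar x_t}\sigma_i$, so that $\sum_i\sigma_if(x_i)=\sum_tZ_tf(\bar x_t)$.

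\paragraph{Proof of Eq.~\ref{eqn:ex_lower}.}
Fix $\xi\in\{\pm1\}^n$, and choose a matrix $\Delta$ with $(\Delta\bar x_t)_j=\xi_th_j^*(\bar x_t)$ for all $t$ and $j$. Use the experts $h_j^*$, the bias $0$ and the matrix $W_0+\varepsilon\Delta$. For small $\varepsilon>0$ this matrix is permitted. At $\bar x_t$ it selects the $k-s$ experts positioned before the block, followed by the $s$ block experts with $h_j^*(\bar x_t)=\xi_t$. The former output $0$.

All selected scores lie in $[0,1]$. The last $s$ selected experts therefore have total weight at least $s/(ek)$ under the top-$k$ gate. Under the tapered gate, their total weight is at least $\frac1{ek}\sum_{i=1}^s\frac is\ge\frac s{2ek}$. Each of $\F(T,k)$ and $\F_s(T,k)$ thus contains a function $f_\xi$ with
\begin{align}\label{eqn:shatter}
\xi_tf_\xi(\bar x_t)\ge\frac s{6k}\qquad\text{for all }t\in[n].
\end{align}
Choose $\xi_t$ to be the sign of $Z_t$, arbitrarily when $Z_t=0$. By Lemma~\ref{lem:moment}, both complexities are at least
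\[
\frac s{6km}\sum_t\mean|Z_t|\ge\frac s{12k}\sqrt{\frac nm}.
\]

\paragraph{Proof of Eq.~\ref{eqn:ex_upper}.}
The first inequality is Eq.~\ref{eqn:dense}. For the second, take $f\in\F(T,1)$ with bias $b$ and experts $h_1,\dots,h_T$. Let $I$ be the set of $t$ for which $z_t$ is unstable for $b$. Let $j_t$ be the smallest index maximizing $z_t+b$, and put $\phi_t=h_{j_t}(\bar x_t)$. By Eq.~\ref{eqn:perturb}, $f(\bar x_t)=\phi_t$ for all $t\notin I$. Hence
\[
\sum_i\sigma_if(x_i)\le Y_{I,\phi}:=\sum_{t\in I}|Z_t|+\sum_{t\notin I}\phi_tZ_t.
\]
By Lemma~\ref{lem:scores}, the pair $(I,\phi)$ ranges over a fixed family of size at most $n^{5T}(T+2)^T\le n^{7T}$. For each pair, Lemma~\ref{lem:moment} gives
\[
\mean\,Y_{I,\phi}\le|I|\sqrt{m/n}\le\frac{13s^2}{k^2}\sqrt{mn}.
\]
Changing one of the $m$ independent pairs $(x_i,\sigma_i)$ changes $Y_{I,\phi}$ by at most $2$. The bounded differences inequality gives $\mean\exp(a(Y_{I,\phi}-\mean Y_{I,\phi}))\le\exp(a^2m/2)$ for all real $a$. The expected maximum of $n^{7T}$ such centered variables is at most $\sqrt{14mT\log n}$. Therefore
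\[
\radem_m(\F(T,1))\le\frac{13s^2}{k^2}\sqrt{\frac nm}+4\sqrt{\frac{T\log n}m}\le\frac{17s^2}{k^2}\sqrt{\frac nm}.
\]
This completes the proof. \qed

\begin{lemma}\label{lem:scores}
Assume the hypotheses of Theorem~\ref{thm:example}.
\begin{enumerate}
\item[(a)] For any $z_1,\dots,z_n\in\real^T$, the tuple $(I,j_1,\dots,j_n)$ defined above takes at most $n^{5T}$ values as $b$ ranges over $\real^T$.
\item[(b)] There are $z_1,\dots,z_n$ of the form (\ref{eqn:z}) with $|I|\le13s^2n/k^2$ for every $b\in\real^T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The tuple is determined by the signs, in $\{-,0,+\}$, of the affine functions
\[
b\mapsto z_{t,i}+b_i-z_{t,j}-b_j+a,\qquad t\in[n],\quad i<j,\quad a\in\{0,\pm2\eta\}.
\]
Their number is $P\le2nT^2$. An arrangement of $P$ hyperplanes in $\real^T$ has at most $\sum_{i=0}^T2^i\binom Pi\le(2P+1)^T$ faces of all dimensions. This is at most $(5nT^2)^T\le n^{5T}$.

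(b) Draw $\alpha$ and $\pi$ independently and uniformly, and fix $b$. If the resulting $z$ is unstable, let $i$ and $j$ index the two largest coordinates of $z+b$. There are two cases.

Suppose $i$ and $j$ have different levels. Given $\pi$, the difference of any two coordinates of $z$ with different levels is a fixed nonzero integer times $\alpha/T$. It falls in a given interval of length $4\eta$ with probability at most $4\eta T$. By a union bound over pairs, this case has probability at most $2\eta T^3=2/T^2$.

Otherwise both $i$ and $j$ are in the block. Every expert $l$ positioned before the block has $z_l>z_i=z_j$ and $z_l+b_l\le\min\{z_i+b_i,z_j+b_j\}$, so $b_l<\min\{b_i,b_j\}$. Order the experts in the first $k+s$ positions by decreasing bias, breaking ties by index. The first two in this order must then both be in the block. Given the set of these $k+s$ experts, their positions are uniformly random. This case therefore has probability at most
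\[
\frac{2s(2s-1)}{(k+s)(k+s-1)}\le\frac{4s^2}{k^2}.
\]

So $z$ is unstable for $b$ with probability at most $6s^2/k^2$. Now draw $z_1,\dots,z_n$ independently from this law. Symmetrization, Massart's finite class lemma \citep{mohri2018} and part (a) give
\[
\mean\sup_b\frac{|I|}n\le\frac{6s^2}{k^2}+2\sqrt{\frac{10T\log n}n}\le\frac{13s^2}{k^2}.
\]
Some realization satisfies the same bound.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $Z=\sum_{i=1}^m\sigma_iB_i$, where the $\sigma_i$ are uniform signs, the $B_i$ are Bernoulli variables of mean $1/n$, and all are independent. If $m\ge n$, then $\frac12\sqrt{m/n}\le\mean|Z|\le\sqrt{m/n}$.
\end{lemma}

\begin{proof}
Put $\mu=m/n\ge1$. Then $\mean Z^2=\mu$ and $\mean Z^4\le\mu+3\mu^2\le4\mu^2$. H\"older's inequality gives $(\mean Z^2)^{3/2}(\mean Z^4)^{-1/2}\le\mean|Z|\le(\mean Z^2)^{1/2}$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:free} and \ref{cor:minimax}}

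\begin{proof}[Proof of Corollary~\ref{cor:free}]
Take a top-1 model, and add the bias $b_j=-\varepsilon j$. For small $\varepsilon>0$, this keeps the winner at each sample point and makes it the unique maximizer. Now multiply the scores by a factor tending to infinity. For all $k$ and $s$, the model in Eq.~\ref{eqn:model} converges on the sample to the given top-1 model. Hence $\rho\le\radem_m(\F_s(T,k),\Set S)$. Eqs.~\ref{eqn:dense} and \ref{eqn:taper} give the upper bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Put $a=1/(6k)$ and $\ell(u,y)=\frac12-y\clip_a(u)$. Empirical risk minimization over $\F$, to arbitrarily small tolerance, shows that $\Set E_m(\F)\le\mean\sup_{f\in\F}(\LD(f)-\LS(f))\le2\radem_m(\F)$. The upper bounds then follow from Eq.~\ref{eqn:ex_upper}.

For the lower bound we use Assouad's method \citep{tsybakov2009}. Let $\beta=\frac14\sqrt{n/m}$, draw $\xi$ uniformly from $\{\pm1\}^n$, and set $\Prob(y=1\mid\bar x_t)=(1+\beta\xi_t)/2$. Every function $f$ has
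\[
\LD(f)=\frac12-\frac\beta n\sum_t\xi_t\clip_a(f(\bar x_t)).
\]
By Eq.~\ref{eqn:shatter}, the infimum over $\F(T,k)$ is $\frac12-a\beta$.

Two sign vectors that differ in one coordinate give sample laws whose Kullback--Leibler divergence is
\[
\frac mn\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{4\beta^2m}n=\frac14.
\]
By Pinsker's inequality, their total variation distance is at most $\frac12$. Conditioning on all signs except $\xi_t$, we get $\mean[\xi_t\clip_a(\hat f(\bar x_t))]\le a/2$ for every learner $\hat f$. Its expected excess risk, averaged over $\xi$, is therefore at least $a\beta/2=\sqrt{n/m}/(48k)$.
\end{proof}

\end{document}
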